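\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\P{\mathsf{P}}
\def\E{\mathsf{E}}
\def\one{\mathbf{1}}
\def\e{\mathbf{e}}
\def\eps{\varepsilon}

\title{Stability of multi-class retrial systems with constant retrial rates and Markov-modulated inputs is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a single-server system without waiting room in which every class has its own orbit with a constant retrial rate, and the Poisson inputs are modulated by a common finite Markov chain. We construct one such system, with exponential service times and a large but fixed number of classes, whose modulating generator depends affinely on a single parameter. No algorithm can decide, given a rational value of this parameter, whether the system is ergodic. Nor can its stability region be described by a formula built from arithmetic operations, exponentials and logarithms. We also exhibit a transient regime in which no orbit goes to infinity in probability.
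\end{abstract}

\noindent\textbf{Key words:} retrial queues, constant retrial rate, Markov-modulated input, stability, partial stability, undecidability

\section{Introduction}

This paper deals with a retrial system that has one server, no waiting room and $N$ classes of customers. A customer who finds the server occupied joins the orbit of its class. Each non-empty orbit attempts to seize the server at a constant exponential rate. There is no scheduler and no routing, and every customer leaves after one service.

Background on retrial queues can be found in \cite{AGC}. For two classes with Poisson inputs of rates $\lambda_k$, retrial rates $\alpha_k$ and general service times with total load $\rho$, Avrachenkov, Morozov and Nekrasova \cite{AMN} proved that the system is ergodic if and only if
\begin{equation}\label{poisson}
\rho<\min_k\frac{\alpha_k}{\lambda_k+\alpha_k}.
\end{equation}
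The model comes from communication networks, where traffic is bursty and correlated, and the usual way to allow for this is to let a finite Markov chain modulate the arrival rates. We ask what replaces (\ref{poisson}) for such inputs and an arbitrary number of classes.

Our main result is that no effective criterion exists. Let $H$ be any recursively enumerable set of positive integers. In Section~\ref{sec:desc} we describe a system whose modulating generator depends affinely on $\theta\in[0,1]$, and in Section~\ref{sec:main} we prove that for $\theta=4^{-m}$ it is ergodic if $m\in H$ and transient otherwise (Theorem~\ref{main}). All orbits have the same retrial rate. Service times are exponential, with mean $100$ for one class and mean $1$ for the others. The mean arrival rates do not depend on $\theta$. Thus stability is undecidable along a single segment in a parameter space of fixed dimension. In Section~\ref{sec:part} we show that the transient cases differ from the partial stability found in \cite{AMN,AMS}: with positive probability the total backlog grows linearly, while every orbit is empty for a positive fraction of time (Theorem~\ref{partial}). The number of classes and the number of modulating states are very large, and the inputs of different classes are dependent. The results say nothing about unmodulated Poisson inputs.

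The proof rests on two observations. First, a short retrial can keep a long customer out of the server and so let several short customers in. This allows the input process, which never observes the system, to perform approximate arithmetic on the orbit sizes. Approximate arithmetic is not enough for an unbounded computation, and the true drifts are stationary means of multidimensional chains that we cannot evaluate. The second observation removes this obstacle. If data are stored in differences between orbits, a random symmetrisation of the input makes all unknown drifts enter the data through one common factor, which is harmless.

We name the closest work here and give a fuller comparison in Section~\ref{sec:compare}. Undecidability entered queueing theory with Gamarnik \cite{Gam} and Gamarnik and Katz \cite{GK,GKsk}, whose constructions are deterministic. Recently, Baeumer and Kresin \cite{BK} proved that stationarity of signed Hawkes processes is undecidable. They too turn an infinite run of a machine into escape to infinity with positive probability. The machine in Appendix~B is not a new idea: it adapts the recursion of Hooper \cite{Hooper}, the coding of stacks by real numbers \cite{SS}, and the passage from mortal machines to nilpotent piecewise linear maps in \cite{BBKT}. Induced chains and their drifts are used as in \cite{FMM}.

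\section{System description}\label{sec:desc}

The \emph{environment} $J(t)$ is an irreducible finite continuous-time Markov chain (MC) with generator $Q$. It is not influenced by the queue. Class-$k$ customers arrive at rate $\lambda_k(J(t))\ge0$, $k=1,\dots,N$. Service times are exponential, with rate $1$ for the \emph{short} classes $k<N$ and rate $\mu=1/100$ for the \emph{long} class $N$. An arrival enters service if the server is idle and joins its orbit otherwise. While the server is idle, each non-empty orbit sends it a customer at rate $\alpha$. Let $X^{(k)}(t)$ be the size of orbit $k$, and let $B(t)\in\{0,\mathsf S,\mathsf L\}$ indicate whether the server is idle or holds a short or a long customer. Then
$$
{\bf X}(t)=\big(J(t),B(t),X^{(1)}(t),\dots,X^{(N)}(t)\big)
$$
is a MC. We measure the orbits in units of a large integer $M$ and write $x_k=X^{(k)}/M$. The maximum norm is denoted by $\|\cdot\|$, the unit vectors by $\e_k$, and the vector of ones by $\one$.

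In the rest of this section we construct the environment.

\subsection{Operations on the orbits}

A \emph{schedule} is a finite absorbing MC, with a fixed initial state and with arrival rates attached to its states, which acts as the environment until absorption. It \emph{realises} a map $\Psi:\mathbb R_+^N\to\mathbb R_+^N$ \emph{with accuracy} $\eps$ if $\E\|x_{\rm end}-\Psi(x_{\rm start})\|\le\eps$ for all initial states of the orbits and the server.

Fix a class $s$ and a rational $h>0$, and put $\ell=(h-x_s)^+$. The \emph{basic maps} are
\begin{align}
\Psi(x)&=x+(\ell-h)\e_s,\label{erase}\\
\Psi(x)&=x+(\ell-h)\e_s+\ell w+(g-\bar w)\ell\,\e_{N-1}+(h+g'\ell)\e_N.\label{transfer}
\end{align}
In (\ref{transfer}) we require that $s\le N-2$, that $w\ge0$ is a rational vector supported on $\{1,\dots,N-2\}\setminus\{s\}$, and that $\bar w=\sum_kw_k\le2$. Both maps try to remove $h$ from orbit $s$. The second passes the shortfall $\ell$ to other orbits.

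\begin{lemma}\label{basic}
There are rational constants $g>2$ and $g'\in(-1,1)$ with the following property. Let $N$, $\eps>0$ and finitely many basic maps be given. For every sufficiently small rational $\alpha>0$, and then every sufficiently large $M$, each of the maps is realised with accuracy $\eps$ by a schedule with rational rates. The construction commutes with permutations of the classes $1,\dots,N-2$.
\end{lemma}

\begin{proof}
Write $\Psi(x)=x+\psi_0+\ell\psi_1$. For (\ref{erase}) we use the \emph{silent regime}, which has no arrivals. For (\ref{transfer}) we use the \emph{active regime}, which has two states. In state 1, left at rate $1$, long customers arrive at rate $1$. In state 2, left at rate $\mu$, short class $k$ arrives at rate $p_k/\mu$, where $p_k=w_k/g$ for $k\le N-2$ and $p_{N-1}=1-\bar w/g$. In both cases class $s$ has no arrivals.

If the set of non-empty orbits is frozen, the regime and the server form a finite MC with a unique stationary distribution. Let $d$ be the resulting mean drift of the orbits when none is empty, and $d'$ the drift when only orbit $s$ is empty. We claim that
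\begin{equation}\label{direction}
(d'-d)/|d_s|=\psi_1+O(\alpha),\qquad \alpha\to0.
\end{equation}
In the silent regime every non-empty orbit has drift $-\alpha+O(\alpha^2)$, which gives (\ref{direction}).

In the active regime, normalise the stationary measure $\pi$ so that states 1 and 2 have masses $\mu$ and $1$. Put $A=\pi_{20}/\mu$ and $\phi=\pi_{10}+\pi_{20}$. Up to the common factor $1/(1+\mu)$, a non-empty short orbit has drift $p_k(\mu^{-1}-A)-\alpha\phi$, and the long orbit has drift $\mu-\pi_{10}-\alpha\phi$. The measure $\pi$ is a smooth function of the total short retrial rate $r$ and the long retrial rate $r'$ near $r=r'=0$. Both rates are $O(\alpha)$, and emptying orbit $s$ lowers $r$ by $\alpha$. Hence (\ref{direction}) holds with
$$
g=\partial_rA/\phi,\qquad g'=\partial_r\pi_{10}/\phi,\qquad\text{evaluated at }r=r'=0.
$$
For $r'=0$ the balance equations include
\begin{align*}
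2\mu\,\pi_{2\mathsf L}&=\pi_{1\mathsf L},&
(2+r)\pi_{10}&=\pi_{1\mathsf S}+\mu\pi_{1\mathsf L}+\mu\pi_{20},\\
(1+\mu)\pi_{1\mathsf L}&=\pi_{10}+\mu\pi_{2\mathsf L},&
(\mu^{-1}+r+\mu)\pi_{20}&=\pi_{2\mathsf S}+\mu\pi_{2\mathsf L}+\pi_{10}.
\end{align*}
With $P=\pi_{2\mathsf L}$ and the normalisation, they give $\pi_{10}=\mu(1+2\mu)P$ and
$$
\big(5+r+2\mu(2+r)\big)P-\mu A=1,\qquad
\big(1+\mu(1+r+\mu)\big)A+(1-2\mu-2\mu^2)P=1.
$$
At $r=0$ we find $\phi=0.01$, $\partial_rA=0.0313\ldots$ and $\partial_rP=-0.0404\ldots$. So $g=3.13\ldots$ and $g'=-0.041\ldots$.

The schedule has four stages, whose durations are Erlang with $M$ phases. To \emph{add} a vector $c\ge0$ means to use the arrival rates $Mc_k$ for a time of mean $1$. Only $O(1)$ customers enter service in this time on average, so $x$ increases by $c+o(1)$ as $M\to\infty$. Put $T=h/|d_s|$ and $c_1=1+\alpha T$.
\begin{enumerate}
\item Add $c_1(\one-\e_s)$.
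\item Run the chosen regime for a time of mean $MT$.
\item Add $\psi_0+(c_2+\eps/2)\one-c_1(\one-\e_s)-Td$, with $c_2>0$ so large that this vector is positive.
\item Run the silent regime for the mean time in which all orbits, if non-empty, lose $c_2M$ customers each.
\end{enumerate}
We may take $\eps$ and $c_2$ rational. Follow first the path given by the mean drifts. In stage 2 the orbits other than $s$ stay at least $1$, and orbit $s$ is empty for a time $M\ell/|d_s|$. This stage therefore adds $Td+\ell(d'-d)/|d_s|$. By (\ref{direction}) the path ends at $\Psi(x)+(\eps/2)\one+O(\alpha)$. For small $\alpha$, all orbits stay above $\eps/4$ in stage 4.

Now consider the actual process in stages 2 and 4. While the set of non-empty orbits is constant, the Poisson equation of the finite chain shows that the orbit sizes minus their mean drift form a martingale with bounded jumps and rates, plus a bounded term. Stop when an orbit empties, other than orbit $s$ in stage 2. Before this the set changes at most once. By Doob's inequality, with probability $1-o(1)$ uniformly in the initial state, $x$ stays within $o(1)$ of the path above, and so the stop does not occur. The number of arrivals and retrials, divided by $M$, is bounded in $L^2$. This gives the bound on the expectation.
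\end{proof}

Orbits $N-1$ and $N$ only collect waste. On the remaining orbits, (\ref{transfer}) is the \emph{instruction}
$$
I(s,h,w):\qquad x_s\leftarrow(x_s-h)^+,\qquad x_k\leftarrow x_k+w_k(h-x_s)^+\quad(k\ne s),
$$
where the right-hand sides use the old value of $x_s$. Two spare orbits $s',s''$, initially empty, remove the restriction $\bar w\le2$. First apply $I(s,h,\e_{s'})$. If $x_{s'}=u\le h'$, then $I(s',h',2\e_{s''})$ followed by $I(s'',2h',w')$ empties both spare orbits and then adds $2uw'$. With $w'=\e_{s'}$ this doubles $x_{s'}$. After $j$ doublings we finish with $w'=2^{-j-1}w$. From now on any rational $w\ge0$ with $w_s=0$ is allowed.

\subsection{The recursion to be simulated}

Consider nodes $1,\dots,n$ with values $u_i\in\mathbb R$ and weights $a_{li}$, where $a_{ii}=0$. To \emph{fire} node $i$ with gain $c>0$ means to add $c\,a_{li}|u_i|$ to every $u_l$ and then set $u_i=0$. For a vector $y$, we take $|y|$ coordinatewise. The next lemma contains all the computability theory we need. It is proved in Appendix~B.

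\begin{lemma}\label{network}
Let $H$ be a recursively enumerable set of positive integers. There are $n\ge4$ nodes, split into consecutive layers $0,\dots,p-1$ with $p\ge2$, and weights $a_{li}$ that vanish unless the layer of $l$ follows that of $i$ modulo $p$. One weight is a parameter $\theta\in[0,1]$, and the others are fixed rationals, not all zero. There are also a number $\Lambda\ge2$ and positively homogeneous maps $F_\theta$ of the non-negative orthant of layer $0$ into itself such that, with $\Omega=2^p(2\Lambda)^4$, the following hold.
\begin{itemize}
\item[(i)] Firing $1,\dots,n$ in turn takes a vector $y$ supported on layer $0$ to the vector $c^p\Omega F_\theta(|y|)$ supported on layer $0$. Node $n$ has the value $c^{p-1}|y_1|$ when it is fired.
\item[(ii)] If $\theta=4^{-m}$ with $m\in H$, some iterate of $F_\theta$ vanishes identically.
\item[(iii)] If $\theta=4^{-m}$ with $m\ge1$, $m\notin H$, there are $y^*\ge0$ and $\eps_*>0$ such that every finite or infinite sequence $y^{(\nu)}\ge0$ with
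$$
y^{(0)}=y^*,\qquad \|y^{(\nu+1)}-F_\theta(y^{(\nu)})\|\le\eps_*(2\Lambda)^{-\nu}
$$
satisfies $y^{(\nu)}_1\ge1/2$ and $\|y^{(\nu)}\|\le2$.
\end{itemize}
\end{lemma}

\subsection{Transitions of the embedded MC}

Node $i$ is represented by a group $G_i$ of three short classes. Group indices are taken modulo $n$. We call $V=G_1\cup\dots\cup G_n$ the \emph{ring}, and all other classes, including $N-1$ and $N$, \emph{auxiliary}. On every group define
$$
\xi=(-1,0,1),\qquad\zeta=(1,-2,1).
$$
Let $\Gamma$ be the group of permutations of $V$ generated by the cyclic shift of the groups and the permutations within each group. Put
$$
\delta=\frac1{32(n+1)},\qquad K=36n^2\max_{l,i,\theta}|a_{li}|,\qquad q_{li}=\frac{9n(n-1)}K\,a_{li}.
$$

The environment works in independent, identically distributed \emph{rounds}. A round begins in a special state, which has no arrivals and is left at rate $1$. On leaving it, the environment makes three choices.
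\begin{itemize}
\item A threshold $\vartheta$ is drawn uniformly from the multiples of $1/R$ in $[1/3,2/3]$. Here $R$ is a large multiple of $3$.
\item Independently, $\gamma$ is drawn uniformly from $\Gamma$. The \emph{source} is $s=\gamma(s_0)$, where $s_0\in V$ is fixed.
\item If $s\in G_i$, the \emph{target} is $k\in G_l$, $l\ne i$, with probability
\begin{equation}\label{target}
\frac{1+q_{li}\,\xi_k\zeta_s}{3(n-1)}.
\end{equation}
\end{itemize}
These probabilities are positive, and they are the only place where $\theta$ enters.

We next state what a round is meant to do. Let $U=\{k\in V:x_k\le\vartheta\}$. A group is \emph{marked} if it meets $U$, and \emph{full} if it lies in $U$. If $U\neq\emptyset$, the \emph{leader} is the first group in the list $\gamma(G_1),\dots,\gamma(G_n)$ that is marked and has an unmarked successor. If all groups are marked, it is $\gamma(G_1)$. A group \emph{falls} if each of its coordinates is replaced by $(x_k-1)^+$. It \emph{rises} if each is replaced by $\max(x_k,1)+\delta$.

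\medskip\noindent
{\bf The rule.} {\it If $U=\emptyset$, all groups fall. Otherwise the leader $G_i$ falls, $G_{i+1}$ falls if $G_i$ is full, and all remaining groups rise. If $U$ consists of the source alone, the target receives an additional amount $K$.}
\medskip

We translate the rule into a program of instructions, first for $\gamma=\mathrm{id}$ and assuming that the auxiliary orbits start empty. For each $k\in V$ take two auxiliary orbits $k',k''$ and apply $I(k,1,R\e_{k'})$ and $I(k',R(1-\vartheta),\e_{k''})$. This replaces $x_k$ by $(x_k-1)^+$. It leaves $x_{k''}=0$ if the old $x_k$ was at most $\vartheta$, and $x_{k''}\ge1$ if it was at least $\vartheta+1/R$. In both cases $I(k'',1,w)$ then adds $w$ times the indicator of $k\in U$.

If an auxiliary orbit $j$ has received a sum of bits, then $I(j,1,w)$ adds $w$ times their NOR. Hence finitely many auxiliary orbits compute any Boolean functions of $U$. We use them to add $1+\delta$ to each rising orbit and, after that, to add $K$ to the target if required. Call this last instruction the \emph{push}. The program ends by applying (\ref{erase}) to every auxiliary orbit, with $h$ exceeding by $1$ the most that an orbit can gain in the preceding part, from any initial state. For general $\gamma$ we relabel the ring classes by $\gamma$ in everything before the push.

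A round runs the schedules of Lemma~\ref{basic} for the successive basic maps of this program. This defines a finite irreducible environment, whose generator $Q_\theta$ is affine in $\theta$ with rational coefficients. Since $\zeta$ sums to zero on each group, the target is uniform on $V$, and the mean arrival rates do not depend on $\theta$.

Let $x_t$, $t=0,1,\dots$, be the scaled orbit vector at the start of round $t$. Together with the state of the server, which we suppress, it forms the \emph{embedded MC}. In every round each class has a positive arrival rate at some stage, and the last stage is silent. Therefore the embedded MC and ${\bf X}$ are irreducible. The number of events in a round has exponential tails, uniformly in the state.

Let $\Delta_t$ be the distance, in the maximum norm, between the ring part of $x_{t+1}$ and the value that the rule prescribes.

\begin{lemma}\label{round}
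For every $\eps>0$ one can choose $R$, $\alpha$, $M$ and $C_1\ge1$, independently of $\theta$, such that $Y_t=C_1\sum_{k\notin V}x_{t,k}$ satisfies
\begin{equation}\label{errors}
\Delta_t\le\eta_t+\min(Y_t,C_1),\qquad Y_{t+1}\le Y_t-\min(Y_t,C_1)+\eta_t.
\end{equation}
Here $\eta_t\ge0$ is known at the end of round $t$. Given the past, it has mean at most $\eps$ and uniformly bounded second moment.
\end{lemma}

\begin{proof}
Call a round ambiguous if some ring coordinate lies in $(\vartheta,\vartheta+1/R)$. This has conditional probability at most $9n/R$. With empty auxiliary orbits, the exact program obeys the rule in an unambiguous round. In an ambiguous round it deviates by at most $K+3$, because every gate still outputs a number in $[0,1]$. Choose $R$ with $9n(K+3)/R\le\eps/2$.

The exact program is a Lipschitz map with bounded increments. Non-empty auxiliary orbits therefore change its ring output by at most $C_1\min(\sum_{k\notin V}x_k,1)$, for a suitable $C_1$. It also leaves at most $(x_k-1)^+$ in each auxiliary orbit. So (\ref{errors}) holds if $\eta_t$ is $K+3$ times the indicator of ambiguity, plus $NC_1$ times the distance between $x_{t+1}$ and the output of the exact program. By Lemma~\ref{basic} and the Lipschitz property of the basic maps, the second term has mean at most $\eps/2$ for suitable $\alpha$ and $M$.
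\end{proof}

Below, $C_0$ and the constants in $O(\eps)$ depend only on the network of Lemma~\ref{network}, and not on $\theta$. We fix $\eps$ sufficiently small in terms of these constants, and this fixes the system. Other constants may depend on the whole system and on $\theta$.

\section{Non-existence of a stability criterion}\label{sec:main}

\subsection{Drifts of the induced chains}

Let $\emptyset\ne Z\subseteq G_i$. In the \emph{$Z$-system} the orbits of $V\setminus Z$ are saturated: they always retry, and we only record their net increments. At the starts of rounds, the server, the auxiliary orbits and the orbits of $Z$ form an irreducible \emph{induced chain}. Letting initial orbit sizes tend to infinity, we see that Lemma~\ref{round} applies to the $Z$-system.

Throughout, $S$ is a large scale parameter and $L=S^{2/3}$.

\begin{lemma}\label{drift}
The induced chain is positive recurrent. Let $v(Z)\in\mathbb R^V$ be the stationary mean increment of the ring coordinates in one round.
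\begin{itemize}
\item[(a)] There are numbers $f_j,\beta_j$, which do not depend on $i$ or $Z$, and numbers $b_l(Z)$, such that $v_k(Z)=0$ on $Z$, $v_k(Z)=-f_{|Z|}$ on $G_i\setminus Z$, and
\begin{equation}\label{exact}
v_k(Z)=b_l(Z)+a_{li}\,\xi_k\,\beta_{|Z|}\sum_{s\in Z}\zeta_s,\qquad k\in G_l,\ l\ne i.
\end{equation}
\item[(b)] Each of $f_1,f_2,\beta_1$ is $1+O(\eps)$, and $\beta_2=O(\eps)$. If $Z\ne G_i$, then $v_k(Z)\ge\delta-O(\eps)$ outside $G_i$. Further, $v_k(G_i)=-1+O(\eps)$ on $G_{i+1}$, and $v_k(G_i)=\delta+O(\eps)$ outside $G_i\cup G_{i+1}$.
\item[(c)] Start the induced chain with all orbits of size $O(L)$, and fix a horizon of order $S$. With probability $1-O(S^{-1/3})$, the following hold for all $t$ up to the horizon. The ring part of $x_t-x_0$ is $tv(Z)+O(L)$. At least $c_0t-O(L)$ of the first $t$ rounds start with $Z$ and all auxiliary orbits empty, where $c_0>0$ is a constant.
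\end{itemize}
\end{lemma}

The point of (a) is that it has no error term.

\begin{proof}
In the $Z$-system $U\subseteq Z$, so $G_i$ falls in every round. By (\ref{errors}), the function $\mathcal V=\sum_{k\in Z}x_k+4Y$ satisfies
$$
\mathcal V_{t+1}-\mathcal V_t\le-\sum_{k\in Z}\min(x_{t,k},1)-\min(Y_t,C_1)+7\eta_t.
$$
By Theorem~A in Appendix~A, the chain is positive recurrent, and in stationarity
\begin{equation}\label{stat}
\P(U\ne Z)\le21\eps,\qquad \E\Delta_t\le8\eps.
\end{equation}

(c) By the same theorem, the chain reaches its empty state within $O(L)$ rounds, except with probability $O(e^{-L})$. The cycles between later visits are i.i.d., and their lengths and total absolute increments have finite variances. Apply Kolmogorov's inequality to the sums over cycles, and Chebyshev's inequality to the initial part and to the individual cycles. A deviation larger than a suitable multiple of $L$ has probability $O(S/L^2)=O(S^{-1/3})$.

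(a) Let $\Xi$ be the process formed by the threshold, the position of the environment within the program, the server, the auxiliary orbits, and the orbits of $G_i$ (their increments, if saturated). The classes of $V\setminus G_i$ are all short and saturated, so their arrivals act on $\Xi$ only through their total rate. Hence, in a round, $\Xi$ depends on $\gamma$ and the target only through two variables. One is the restriction $\bar\gamma$ of $\gamma^{-1}$ to $G_i$. The other, $\bar k$, is the target if this lies in $G_i$, and a dummy symbol otherwise.

Given $\bar\gamma$, the group of the source is known. If it is not $G_i$, the source is uniform in that group, and $\zeta_s$ has conditional mean zero. By (\ref{target}), the law of $(\bar\gamma,\bar k)$, and so that of $\Xi$, is the same as if all $q_{li}$ were zero. But the system with $q\equiv0$ is invariant under $\Gamma$. This proves the statement about $G_i\setminus Z$. The statement about $Z$ follows from stationarity.

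Now let $k\in G_l$, $l\ne i$. Then
$$
v_k(Z)=\frac1M\,\E\int_{\rm round}\big(\lambda_k(J(t))\,1_{\{B(t)\ne0\}}-\alpha\,1_{\{B(t)=0\}}\big)\,dt.
$$
The retrial term does not depend on $k$. Before the push, $\lambda_k$ depends on $k$ only through $\gamma^{-1}(k)$, and the path of $\Xi$ does not depend on the target. Given $\bar\gamma$ and this path, $\gamma^{-1}(k)$ is uniform on $\gamma^{-1}(G_l)$. So this part of the round contributes equally to the three members of $G_l$.

From the push on, all ring classes except the target have the same arrival rates. Let $\Phi(\bar\gamma)$ be the conditional mean of the extra increment that a target outside $G_i$ receives. It does not depend on which class outside $G_i$ is the target. Writing $G_j$ for the group of the source $s$, the remaining contribution to $v_k(Z)$ is
$$
\E\Big[1_{\{j\ne l\}}\,\frac{1+q_{lj}\xi_k\zeta_s}{3(n-1)}\,\Phi(\bar\gamma)\Big].
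$$
For $j\ne i$ the term with $\zeta_s$ again averages to zero. What depends on $k$ is therefore
$$
\frac{q_{li}\,\xi_k}{3(n-1)}\sum_{s\in G_i}\zeta_s\,\E\big[\Phi(\bar\gamma);\ \text{the source is }s\big].
$$
By $\Gamma$-invariance, the last expectation depends only on $|Z|$ and on whether $s\in Z$. Since $\sum_{s\in G_i}\zeta_s=0$, we obtain (\ref{exact}).

(b) By (\ref{stat}), outside $Z$ the vector $v(Z)$ is within $O(\eps)$ of the mean increment that the rule prescribes for $U=Z$. If $Z=\{s\}$, the mean push to $k\in G_l$ is $K/(9n(n-1))+a_{li}\xi_k\zeta_s$. If $|Z|\ge2$, there is no push. Comparison with (a) gives the claims.
\end{proof}

\subsection{The limiting path}

We define a deterministic path in $\mathbb R_+^V$, the \emph{skeleton}. It starts from a point $x$ with $\min_{G_i}x=0$. In the \emph{reading} of $G_i$ it moves with velocity $v(Z)$, where $Z$ is the set of zero coordinates in $G_i$, until $Z=G_i$. In the \emph{descent} of $G_{i+1}$ it moves with velocity $v(G_i)$ until a coordinate of $G_{i+1}$ vanishes. Then $G_{i+1}$ is read, and so on.

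If the coordinates of $G_i$ are $0\le x'\le x''$, the two parts of the reading last $x'/f_1$ and $(x''-x')/f_2$. Thus readings and descents depend on their starting points in a Lipschitz way, also across ties. Suppose that on $G_i$ we have $x=\mathrm{const}+u_i\xi$. Then $x'=x''-x'=|u_i|$, and $\sum_{s\in Z}\zeta_s$ equals $1$ in the first part and $-1$ in the second. By (\ref{exact}), the reading adds to each other group $G_l$ a constant plus
\begin{equation}\label{fire}
c\,a_{li}|u_i|\,\xi,\qquad c=\frac{\beta_1}{f_1}-\frac{\beta_2}{f_2}\ge\frac12.
\end{equation}
A descent adds only a constant to each group. So reading $G_i$ fires node $i$ exactly, with a gain $c$ that is unknown but the same for all $i$. Put $\chi=c^p\Omega\ge(2\Lambda)^4$.

For $x$ with $\min_{G_n}x=0$, let $\mathcal C(x)$ be the point reached after reading $G_n,G_1,\dots,G_n$ and then performing half of the next descent. Call $x$ \emph{clean} if $x=0$ on $G_n$, if $x=\mathrm{const}_l+u_l\xi$ on each $G_l$, and if $u_l=0$ outside layer $0$. In that case let $y(x)$ be the vector of the $u_l$ in layer $0$.

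\begin{lemma}\label{cycle}
The map $\mathcal C$ is Lipschitz and positively homogeneous, and its values are clean. There are constants $C_2,c_3>0$ such that, for clean $x$,
$$
y(\mathcal Cx)=\chi F_\theta(|y(x)|),\qquad
\|\mathcal Cx\|\le\tfrac14\|x\|+C_2\|y(x)\|,\qquad
\min_{V\setminus G_n}\mathcal Cx\ge c_3|y_1(x)|.
$$
\end{lemma}

\begin{proof}
Each group is zero at the end of its reading. Afterwards it receives only constants and multiples of $\xi$, and the latter come only from the preceding layer. Hence $\mathcal C(x)$ is clean. The identity follows from (\ref{fire}) and Lemma~\ref{network}(i).

Let $T_1$ and $T_2$ be the total durations of the descents and of the readings. Then $T_2=O(\|y(x)\|)$. By Lemma~\ref{drift}(b), no coordinate exceeds $\|x\|+2\delta T_1+CT_2$, and each of the $n+1$ descents lasts at most twice this bound. By the choice of $\delta$ we get $T_1\le4(n+1)(\|x\|+CT_2)$. Every coordinate vanishes at some time, so $\|\mathcal Cx\|\le2\delta T_1+CT_2$. This gives the upper bound.

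The last reading of $G_n$ lasts at least $c^{p-1}|y_1(x)|$. During it the other groups increase at rate at least $\delta/2$. The final half descent at most halves the coordinates of $G_1$. This gives the lower bound.
\end{proof}

\subsection{The embedded MC and the limiting path}

Fix a horizon of order $S$. By Lemma~\ref{round} and Doob's inequality, with probability $1-O(S^{-1/3})$,
\begin{equation}\label{good}
\sum_{t\le j<t'}\eta_j\le\eps(t'-t)+L/4\qquad\text{for all $t\le t'$ up to the horizon.}
\end{equation}
We work on this event, with $S$ large. Put $\underline x_t=\min_Vx_t$ and $W_t=\underline x_t+2Y_t$. In each round either all groups fall or a member of the leader falls to zero. So $\underline x_{t+1}\le(\underline x_t-1)^++\Delta_t$. With (\ref{errors}) this gives $W_{t+1}\le W_t-\min(W_t/2,1)+3\eta_t$. Summing from the last time at which $W<2$, or from time $0$ if there is none, we obtain
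\begin{equation}\label{low}
W_t\le(W_0-t/2)^++L.
\end{equation}
If $W_t\le2L$, then (\ref{errors}) and (\ref{good}) also give
\begin{equation}\label{budget}
\underline x_t+\sum_{t\le j<t'}\Delta_j\le\mathcal E,\qquad\text{where }\mathcal E=2\eps(t'-t)+3L.
\end{equation}

We call $\max(1,\min_Gx)$ the \emph{height} of a group $G$. In round $j$ the height increases by at least $\delta-\Delta_j$ if $G$ rises. It decreases by at most $1+\Delta_j$ in any case, and it does not decrease if $G$ is the leader.

\begin{lemma}\label{count}
Assume (\ref{good}) and $W_t\le2L$, and consider the rounds in $[t,t')$.
\begin{itemize}
\item[(a)] At most $3\mathcal E$ of them have no leader.
\item[(b)] If $G_{i-1}$ is never full in them and $G_i$ is marked in round $t'$, then all but $C_0\mathcal E$ of them are led by $G_i$.
\item[(c)] If, in addition, only $G_i$ and $G_{i+1}$ are ever marked in them, then
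$$
t'-t\le C_0\big(\max\nolimits_{G_i}x_t+\min\nolimits_{G_{i+1}}x_t+\mathcal E\big).
$$
\end{itemize}
\end{lemma}

\begin{proof}
The rule never increases $\underline x$, and in a round without leader it lowers $\underline x$ by at least $1/3$. With (\ref{budget}) this gives (a).

In (b), $G_i$ rises in each of the $n'$ rounds led by another group, and its final height is $1$. By (a), $\delta n'\le4\mathcal E$.

For (c), split the rounds led by $G_i$ into $n_1$ rounds in which it is not full and $n_2$ in which it is full. In the former the rule lowers $\max_{G_i}x$ by at least $1/3$. It raises this maximum, by at most $K+2$, only in rounds led by another group. Hence
$$
n_1\le3\big(\max\nolimits_{G_i}x_t+(K+2)n'+\mathcal E\big).
$$
In the latter rounds $G_{i+1}$ is unmarked and falls. In the same way,
$$
n_2\le3\big(\min\nolimits_{G_{i+1}}x_t+(K+2)(n'+n_1)+\mathcal E\big).
$$
Adding the four counts proves (c).
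\end{proof}

Call a state \emph{$(\kappa,S)$-regular} if $W\le L$, all ring coordinates are at most $S/\kappa$, and all ring coordinates outside one group are at least $\kappa S$. The \emph{skeleton of} such a state starts from its ring part, with the smallest coordinate replaced by zero.

\begin{lemma}\label{track}
Fix $\kappa>0$ and a number of descents. Let $x_0$ be $(\kappa,S)$-regular, and follow its skeleton $\bar x(t)$ through that many descents. This takes time $O(S)$, and $\|\bar x(t)\|\ge\kappa'S$ throughout, for a constant $\kappa'>0$. With probability $1-O(S^{-1/3})$, uniformly in $x_0$, the following hold during this time.
\begin{itemize}
\item[(a)] The ring part of $x_t$ is $\bar x(t)+O(S^{3/4})$, and (\ref{low}) holds.
\item[(b)] Each descent of a group $G_{i+1}$ contains at least $\kappa'S$ rounds that start with $G_i$ and all auxiliary orbits empty.
\end{itemize}
\end{lemma}

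\begin{proof}
Along the skeleton, all groups other than $G_i$ increase at rate at least $\delta/2$ while $G_i$ is read. All groups other than $G_i,G_{i+1}$ do so while $G_{i+1}$ descends. By induction, every descent lasts a time of order $S$, and at the end of the descent of $G_{i+1}$ all groups other than $G_i,G_{i+1}$ have height of order $S$. This proves the deterministic claims.

Suppose that at some stopping time $W\le L$ and all groups other than $G_i$ have height at least $\delta S^{3/4}/2$. This is true at time $0$. Let $Z=\{k\in G_i:x_k\le L\}$, which is not empty. The system can be coupled with the $Z$-system as long as the orbits of $V\setminus Z$ are non-empty. The probability that an orbit loses $L$ within one of $O(S)$ rounds is negligible, so it suffices that these orbits exceed $L$ at the starts of rounds.

By Lemma~\ref{drift}(c), the ring moves with velocity $v(Z)$, up to an error $O(L)$. Since $L=o(S^{3/4})$, the coordinates with positive velocity stay above $L$. Whenever another member of $G_i$ drops to $L$ or below, we add it to $Z$ and restart the coupling. Once $Z=G_i$, we continue until the first time $t_1$ at which $\min_{G_{i+1}}x\le L$. Readings and descents are Lipschitz. So up to $t_1$ the distance from the skeleton is at most a constant times its earlier value, plus $O(L)$. Lemma~\ref{drift}(c) also gives (b), after decreasing $\kappa'$.

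It remains to pass from $G_i$ to $G_{i+1}$. Put $t_2=t_1+\lceil S^{3/4}\rceil$. By (\ref{budget}), the ring moves by $O(S^{3/4})$ during $[t_1,t_2]$, so only $G_i$ and $G_{i+1}$ can be marked. At $t_1$ both $\max_{G_i}x$ and $\min_{G_{i+1}}x$ are $O(L)$. If $G_i$ is marked at $t'\in[t_1,t_2]$, Lemma~\ref{count}(c) gives $t'-t_1\le O(L)+2C_0\eps(t'-t_1)$, that is, $t'-t_1=O(L)$. After that time $G_i$ rises in every round that has a leader. By Lemma~\ref{count}(a), its height at $t_2$ is at least $\delta S^{3/4}/2$. By (\ref{low}), $W_{t_2}\le L$.

We are now in the situation we started from, with $i+1$ in place of $i$ and an additional error $O(S^{3/4})$. A bounded number of repetitions completes the proof.
\end{proof}

\begin{lemma}\label{start}
There is $\kappa>0$ with the following property. If $\|x_0\|=S$, then with probability $1-O(S^{-1/3})$ the embedded MC reaches, within $O(S)$ rounds, a state that is $(\kappa,S)$-regular or has norm at most $S/2$.
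\end{lemma}

\begin{proof}
Assume (\ref{good}). Then all coordinates remain $O(S)$, and by (\ref{low}) we have $W_t\le L$ from the time $t_0=\lceil2W_0\rceil=O(S)$ on. Suppose that $\|x_{t_0}\|>S/2$. Then some ring coordinate exceeds $S/2$, and its group is never full in the window $[t_0,t_0+S/8]$. Rotate the indices so that this group is $G_n$.

Let $t_i$ be the last round of the window in which one of $G_1,\dots,G_i$ is marked, with $t_i=t_0$ if there is none. By Lemma~\ref{count}(a), $t_n-t_0\ge S/16$. So $\ell=t_i-t_{i-1}\ge S/(16n)$ for some $i$. In $(t_{i-1},t_i]$ the group $G_{i-1}$ is never full, and $G_i$ is marked at $t_i$. By Lemma~\ref{count}(b), all but $O(\eps)\ell$ of these rounds are led by $G_i$. Hence the groups other than $G_i,G_{i+1}$ have height at least $\delta\ell/4$ throughout the last two thirds of the interval.

Choose a round $t$ in the middle third that is led by $G_i$. Lemma~\ref{count}(c), applied to $[t,t_i)$, gives
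$$
\max\nolimits_{G_i}x_t+\min\nolimits_{G_{i+1}}x_t\ge2\ell',\qquad \ell'=\ell/(8C_0),
$$
where we take $C_0\ge1$. If $\min_{G_{i+1}}x_t\ge\ell'$, then $x_t$ is regular for a suitable $\kappa$. Otherwise $\max_{G_i}x_t\ge\ell'$, and $G_i$ is not full during the next $\ell'/2$ rounds. So $G_{i+1}$ rises in all but $O(\eps)\ell$ of them. At their end its height is at least $\delta\ell'/4$, and the state is regular.
\end{proof}

\subsection{Ergodicity and transience}

\begin{theorem}\label{main}
Let $H$ be a recursively enumerable set of positive integers. There is a single-server retrial system with finitely many classes, a common rational retrial rate, exponential service rates $1,\dots,1,1/100$, and Markov-modulated Poisson inputs with fixed rational rates $\lambda_k(j)$ and generator $Q_\theta=(1-\theta)Q_0+\theta Q_1$, where $Q_0,Q_1$ are rational, with the following properties. For $\theta\in[0,1]$ the process ${\bf X}$ is irreducible, and the mean arrival rates do not depend on $\theta$. For $\theta=4^{-m}$, $m=1,2,\dots$, the process is ergodic if $m\in H$ and transient if $m\notin H$.
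\end{theorem}

\begin{proof}
Take the system of Section~\ref{sec:desc}. Only the last assertion remains to be proved.

\medskip\noindent
{\it Case 1: $m\in H$.} Consider the skeleton of a $(\kappa,S)$-regular state, with $\kappa$ from Lemma~\ref{start}. After at most $2n$ readings it passes through a clean point of norm $O(S)$. By Lemmas~\ref{cycle} and~\ref{network}(ii), a bounded number of further applications of $\mathcal C$ make $y=0$. After that, each application divides the norm by at least $4$. So the skeleton has norm at most $S/4$ after a number of descents that depends neither on $S$ nor on the state.

By Lemmas~\ref{track} and~\ref{start} and the strong Markov property, there is $C$ such that from $\|x_0\|=S$ the chain reaches norm at most $S/2$ within $CS$ rounds, with probability $1-o(1)$. Let $\tau$ be the first such time, truncated at $\lceil CS\rceil$. The variables $\|x_\tau\|/S$ are bounded in $L^2$. Hence, for large $S$,
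$$
\E\|x_\tau\|-\|x_0\|\le-S/3\le-\E\tau/(4C).
$$
By Theorem~B the embedded MC is positive recurrent. The durations of the rounds are i.i.d.\ with finite mean, so by Wald's identity ${\bf X}$ is ergodic.

\medskip\noindent
{\it Case 2: $m\notin H$.} Put $S_\nu=\chi^\nu S_0$, with $S_0$ large, and
$$
C_4=\max(5,4C_2),\qquad c_4=\min(1,c_3/(4\chi)),\qquad \kappa=\tfrac12\min(c_4,1/C_4).
$$
We construct stopping times $t_\nu$ and clean points $z_\nu$ such that, unless one of the steps fails:
\begin{itemize}
\item[(1)] $x_{t_\nu}$ is $(\kappa,S_\nu)$-regular, and its ring part is within $C_3S_\nu^{3/4}$ of $z_\nu$;
\item[(2)] outside $G_n$, the coordinates of $z_\nu$ lie in $[c_4S_\nu,C_4S_\nu]$;
\item[(3)] the vectors $y^{(\nu)}=|y(z_\nu)|/S_\nu$ satisfy the hypothesis of Lemma~\ref{network}(iii).
\end{itemize}
The constant $C_3$ comes from Lemma~\ref{track} for this $\kappa$ and $n+1$ descents, so it does not depend on $\nu$ or $S_0$.

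Let $z_0$ be the clean point with $y(z_0)=S_0y^*$ and with constant part $3S_0$ on every group other than $G_n$. Start the chain at $t_0=0$ from a nearest lattice point, with empty auxiliary orbits.

Given $t_\nu$, let $z_{\nu+1}$ be the image under $\mathcal C$ of the starting point of the skeleton of $x_{t_\nu}$. Let $t_{\nu+1}-t_\nu$ be the time the skeleton takes to get there, rounded to an integer. The step \emph{fails} if the conclusion of Lemma~\ref{track} is violated by time $t_{\nu+1}$. This has conditional probability $O(S_\nu^{-1/3})$. Suppose it does not fail. Since $\mathcal C$ is Lipschitz, $z_{\nu+1}=\mathcal C(z_\nu)+O(S_\nu^{3/4})$. By Lemma~\ref{cycle} and homogeneity,
$$
\|y^{(\nu+1)}-F_\theta(y^{(\nu)})\|=O(S_\nu^{-1/4})=O\big(S_0^{-1/4}(2\Lambda)^{-\nu}\big).
$$
This gives (3) if $S_0$ is large. By Lemma~\ref{network}(iii), $y^{(\nu)}_1\ge1/2$ and $\|y^{(\nu)}\|\le2$. So, outside $G_n$, the coordinates of $z_{\nu+1}$ lie between $(c_3/2-o(1))S_\nu$ and $(C_4/4+2C_2+o(1))S_\nu$. This gives (2). Property (1) follows from (2) and Lemma~\ref{track}(a).

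The failure probabilities sum to $O(S_0^{-1/3})$. So, with positive probability, no step fails. On this event $\|x_t\|\ge\kappa'S_\nu/2$ for $t_\nu\le t\le t_{\nu+1}$, and $\|x_t\|\to\infty$. The embedded MC, and hence ${\bf X}$, is transient.
\end{proof}

\begin{corollary}\label{cor}
There is one family of systems as in Theorem~\ref{main} for which both of the following hold.
\begin{itemize}
\item[(i)] No algorithm decides, given a rational $\theta$, whether the system is ergodic, even under the promise that it is either ergodic or transient.
\item[(ii)] The set of $\theta$ for which it is ergodic is not described by any finite formula built from real constants, arithmetic operations, $\exp$, $\log$, inequalities, logical connectives and quantifiers over the reals.
\end{itemize}
\end{corollary}

\begin{proof}
Take a recursively enumerable set $H$ that is not recursive. Then (i) is immediate. Both $H$ and its complement are infinite, so the set in (ii) is not a finite union of points and intervals. Now apply Theorem~D.
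\end{proof}

\section{Partial stability}\label{sec:part}

In the partially stable regime of \cite{AMN,AMS}, some orbits remain tight and the others go to infinity in probability. With modulated inputs no algorithm can identify the tight orbits. Indeed, all orbits are tight in the ergodic cases of Corollary~\ref{cor}, and at least one is not tight in the transient cases. Moreover, transience need not be due to any particular orbit.

\begin{theorem}\label{partial}
In the system constructed for Theorem~\ref{main}, let $\theta=4^{-m}$ with $m\ge1$, $m\notin H$. From every initial state, with positive probability,
$$
\liminf_{t\to\infty}\frac1t\sum_{k=1}^NX^{(k)}(t)>0
\qquad\text{and}\qquad
\min_{1\le k\le N}\ \liminf_{t\to\infty}\frac1t\int_0^t1_{\{X^{(k)}(u)=0\}}\,du>0.
$$
In particular, no orbit goes to infinity in probability.
\end{theorem}

\begin{proof}
By irreducibility it suffices to consider the initial state of Case 2 above, and the event that no step fails. On this event $t_{\nu+1}=O(S_\nu)$, since $S_\nu$ grows geometrically. So $\|x_t\|/t$ is bounded away from zero. Between $t_\nu$ and $t_{\nu+1}$ every group descends. By Lemma~\ref{track}(b), each orbit is empty at the start of at least $\kappa'S_\nu$ of these rounds. So the rounds that start with a given orbit empty have positive lower density.

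We pass to continuous time by the strong law of large numbers. The durations of the rounds are i.i.d.\ with finite mean. So are the numbers of potential retrial epochs in the rounds, and hence the orbits lose $o(t)$ customers within round $t$. An orbit that is empty at the start of a round stays empty while the environment is in the special state, and these holding times are i.i.d.\ with mean $1$. This proves both inequalities.

If orbit $k$ went to infinity in probability, the mean fraction of time for which it is empty would tend to zero. This contradicts Fatou's lemma.
\end{proof}

\section{Comparison with known stability results}\label{sec:compare}

For Poisson inputs, condition (\ref{poisson}) was shown to be necessary for any number of classes in \cite{AMNS}. For two classes it was shown to be sufficient in \cite{ANY} for a common exponential service time, and in \cite{AMN} for general service times. Sufficient conditions for more general multi-class systems are given in \cite{AMS}. Condition (\ref{poisson}) is a finite set of polynomial inequalities in the mean rates. In Theorem~\ref{main} the mean rates are constant along the whole segment, and yet the system switches between ergodicity and transience infinitely often.

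Modulation by itself does not cause this. If every blocked customer retries independently, a single-class retrial queue with Markovian arrivals is ergodic exactly when its traffic intensity is below one \cite{HLZ}. With a constant retrial rate and one class, our model is a quasi-birth-and-death process, and the mean drift condition applies \cite{Neuts}. With two classes it is a two-dimensional quasi-birth-and-death process, and Ozawa's conditions \cite{Ozawa} cover all but the critical cases. Corollary~\ref{cor} shows that no effective test covers all $N$, even if null recurrent systems are excluded. We do not know the smallest $N$ for which this happens.

The earlier undecidability results for queues place the computation in a scheduling policy or a network. In \cite{Gam} a single station follows a generalised priority rule that inspects which buffers are empty. In \cite{GK} there are many stations, with priorities, routing, finite buffers and some zero service times. In \cite{GKsk} the reflection matrix of a Skorokhod problem is chosen freely. These constructions are deterministic and start from a prescribed state. The Hawkes processes of \cite{BK} are stochastic, but their interaction matrix is again a free parameter. In our model the orbits interact only by competing blindly for one server, and only the exogenous input is designed. The interaction this produces is known only approximately, which is why the exact identity (\ref{exact}) is needed.

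The construction uses two service rates. With a single exponential service rate, the natural coupling is monotone in the state of the server and the orbit sizes, so emptying an orbit cannot increase the blocking of other classes as it does in Lemma~\ref{basic}. Our results do not cover that case, or the case of mutually independent inputs.

\section*{Appendix A}

We collect the known results used above.

\medskip\noindent
{\bf Theorem A} (\cite{Hajek}; \cite{MT}, Chapters 14 and 15). {\it Let an irreducible countable MC admit a function $\mathcal V\ge0$ with finite sublevel sets. Suppose that the increments of $\mathcal V$ have uniformly exponential tails, and that their mean is at most a negative constant outside a finite set. Then the chain is positive recurrent, and the first passage time $\tau\ge1$ to any fixed state satisfies $\E_xe^{c\tau}\le Ce^{C\mathcal V(x)}$ for some $c,C>0$. If the mean increment is everywhere at most $b-\varphi(x)$, where $\varphi\ge0$, then the stationary mean of $\varphi$ is at most $b$.}

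\medskip\noindent
{\bf Theorem B} (Filonov's criterion; \cite{Robert}, Chapter 8). {\it Let $x_t$ be an irreducible countable MC, and let $\mathcal V\ge0$ satisfy $\E_x\mathcal V(x_1)<\infty$ for all $x$. Suppose that there are $c>0$ and integrable stopping times $\tau\ge1$ with $\E_x\mathcal V(x_\tau)-\mathcal V(x)\le-c\,\E_x\tau$ for all $x$ outside a finite set. Then the chain is positive recurrent.}

\medskip\noindent
{\bf Theorem C} (\cite{Minsky}). {\it For every recursively enumerable set $H$ of positive integers there is a machine with finitely many states and counters that halts from the counter values $(m,0,\dots,0)$ if and only if $m\in H$. Each step increments a counter, or tests a counter and decrements it if it is positive.}

\medskip\noindent
{\bf Theorem D} (\cite{Wilkie}). {\it Every subset of $\mathbb R$ that is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals.}

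\section*{Appendix B}

We prove Lemma~\ref{network} in three steps. The simulation has to die out from \emph{every} initial state when $m\in H$. For this we use Hooper's idea \cite{Hooper} of nested calls, each of which starts the computation afresh.

\medskip\noindent
{\it Step 1: a stack machine.} Our machine has $d$ stacks, each holding an infinite word over a finite alphabet, and a timer with values in $\{0,\dots,m\}$. The control state is kept as the top letter of one of the stacks. The top letters, and whether the timer is zero, select at most one rule. A rule replaces each top letter by a word of length at most two. It either decreases a positive timer by one or sets the timer to $m$. If no rule applies, the machine stops. The rules do not depend on $m$. The timer is used only to repeat an operation $m$ times. Such a loop ends within $m$ repetitions from any configuration.

Let $\mathcal M$ be the counter machine of Theorem~C. We use stacks $\mathsf A,\mathsf B,\mathsf W$ and one stack for each counter. The value of a stack is its number of leading 1s, which may be infinite. The procedure $\Pi(\mathsf A,\mathsf B)$, whose \emph{argument} is the value of $\mathsf A$, is as follows.
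\begin{enumerate}
\item Push a separator $\#$ on $\mathsf B$ and on each counter. Push $m$ ones on the first counter, and put $\mathcal M$ in its initial state.
\item While the top of $\mathsf A$ is 1: call $\Pi(\mathsf B,\mathsf A)$; move a 1 from $\mathsf A$ to $\mathsf B$; perform one step of $\mathcal M$ and record it on $\mathsf W$; stop the machine if $\mathcal M$ has halted.
\item While the top of $\mathsf B$ is 1: move a 1 from $\mathsf B$ to $\mathsf A$; pop the step recorded on $\mathsf W$ and undo it; call $\Pi(\mathsf B,\mathsf A)$; check that the top of $\mathsf A$ is 1.
\item Pop $m$ ones from the first counter, pop the separators, and return.
\end{enumerate}
The procedure $\Pi(\mathsf B,\mathsf A)$ is the same with the two stacks exchanged. A call saves the calling line and the state of $\mathcal M$ on $\mathsf W$. A return restores them, and leads either to the other procedure or to the main program. The main program repeats forever: push a 1 on $\mathsf A$ and call $\Pi(\mathsf A,\mathsf B)$. Any operation or check that meets an unexpected letter stops the machine.

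Let $T\in\{1,2,\dots,\infty\}$ be the halting time of $\mathcal M$ on input $m$. A call with finite argument $a$ makes nested calls with arguments $0,\dots,a-1,a-1,\dots,0$. By induction, a call with $a<T$ returns and restores the stacks. If $T<\infty$, a call with $T\le a\le\infty$ stops the machine.

Let $m\notin H$. Start the main program with the stacks filled with $\#$. The machine then runs forever, and no stack ever becomes shorter than it was initially.

Let $m\in H$, and suppose that the machine runs forever from some configuration. Every call made during the run has argument less than $T$, so it returns with no net effect. We skip over these calls. The run cannot enter the main program, whose calls have increasing arguments. For the same reason the loop in line 2 ends. The loop in line 3 ends because its calls have finite decreasing arguments. So the run performs infinitely many returns that match none of its calls.

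Suppose that such a return leads into $\Pi(\mathsf A,\mathsf B)$ while $\mathsf B$ has value $a$. If $a\ge1$, line 3 will make a call with argument at least $a-1$. Hence $a\le T$. On the other hand, the move in line 2, or the check in line 3, ensures that $\mathsf A$ has value at least $a+1$ at the next unmatched return. So the values $a$ at successive unmatched returns increase strictly, a contradiction. Thus the machine stops from every configuration. The space of configurations is compact, and surviving a given number of steps is a closed condition. So the number of steps is bounded by some $T_0$.

\medskip\noindent
{\it Step 2: the map $F_\theta$.} Let the alphabet be $\{1,\dots,b\}$ with $b\ge2$, and put $\Lambda=2b+1$. Define $\phi_a(r)=(2a-1+r)/\Lambda$ and $I_a=\phi_a((0,1))$. The word $a_1a_2\dots$ has the code $\lim_j\phi_{a_1}\circ\dots\circ\phi_{a_j}(0)$, which lies in $I_{a_1}$ at distance at least $\Lambda^{-2}$ from its ends. Conversely, any real $r$ is decoded as a word: if $r\in I_a$, read $a$ and continue with $\phi_a^{-1}(r)$; if $r$ lies in no $I_a$, read $\#\#\dots$.

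The timer is coded by a number $r_0\ge0$. Setting it to $m$ is $r_0\leftarrow0$, and decreasing it is $r_0\leftarrow4r_0+3\theta$. It is read as positive if $r_0<1/3$ and as zero if $r_0>2/3$. Let $\theta=4^{-m}$. After $j$ decrements from $0$ we have $r_0=(4^j-1)\theta$, which is less than $1/4$ for $j<m$ and lies in $[3/4,1)$ for $j=m$. An arbitrary $r_0\ge0$ is decoded as the number of decrements needed to exceed $2/3$, which is at most $m$.

Each rule $\varrho$ thus becomes an affine map $f_\varrho$ of $r=(r_0,\dots,r_d)$, defined on a box given by the above strict inequalities. Distinct boxes are at distance at least $1/\Lambda$. Applying $f_\varrho$ to a point of its box performs rule $\varrho$ on the decoded configuration, and gives a point of $[0,3]^{d+1}$.

Let $y=(D,E,z)\in\mathbb R_+\times\mathbb R_+\times\mathbb R_+^{d+1}$, so that $y_1=D$. We think of $z$ as $Dr$. Let $A_\varrho(y)=(D,Df_\varrho(z/D))$, which extends to a linear map. Let $\sigma_\varrho(y)$ be the minimum of $E-D/2$, of the forms $z_j-lD$ for the inequalities $r_j>l$ of the box, and of the forms $l'D-z_j$ for its inequalities $r_j<l'$. Define $F_\theta(y)=(D',E',z')$ by
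$$
(D',z')=\sum_\varrho\min\big\{A_\varrho(y)^+,\,3(D+2\Lambda^2\sigma_\varrho(y))^+\big\},\qquad
E'=\sum_\varrho\min\big\{D,\,2\Lambda^2\sigma_\varrho(y)^+\big\},
$$
where the first minimum is taken in each coordinate. For $\theta=4^{-m}$ this map has three properties.
\begin{itemize}
\item If $\sigma_\varrho(y)>0$, then $D>0$, the point $z/D$ lies in the box of $\varrho$, all other terms vanish, and $(D',z')=A_\varrho(y)$.
\item If $E'>0$, then $\sigma_\varrho(y)>0$ for some $\varrho$.
\item If $E=0$, then $F_\theta(y)=0$.
\end{itemize}
So if the $(j+1)$-st iterate of $y$ is not zero, the first $j$ iterations decode to a run of the machine. For $m\in H$ this forces $j\le T_0$, which proves (ii).

For (iii), let $r^{(\nu)}$ be the codes along the infinite run from Step 1, and put $y^*=(1,1,r^{(0)})$. If $E\ge3D/4>0$ and $\|z/D-r^{(\nu)}\|\le\Lambda^{-2}/2$, then $F_\theta$ applies the correct rule and gives $D'=E'=D$. As long as a perturbed sequence meets these conditions, its coordinates $D$ and $E$ stay within $O(\eps_*)$ of $1$, and step $\nu$ adds an error $O(\eps_*(2\Lambda)^{-\nu})$ to $z/D$. On a stack, a push divides the error by $\Lambda$ and a pop multiplies it by $\Lambda$. After step $\nu$ the stack has grown by at most $\nu+1$ letters, and it never shrinks below its initial length. So this error is never multiplied by more than $\Lambda^{\nu+1}$. On the timer, an error is multiplied by at most $4^m$ before it is erased. The total error is therefore $O(\eps_*)$, uniformly in $\nu$. For small $\eps_*$ the conditions persist by induction, and (iii) follows.

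\medskip\noindent
{\it Step 3: the weights.} We have $2\min(u,v)=u+v-|u-v|$ and $2u^+=u+|u|$. So $F_\theta$ can be computed by starting from the list of coordinates of $y\ge0$, appending $\theta D$, and then repeatedly appending the absolute value of a fixed rational linear form in the entries obtained so far. The coordinates of $F_\theta(y)$ are fixed rational linear forms in the final list.

Let layer $0$ hold $y$. Let each further layer copy the absolute values of the preceding one, with weights $1$, and hold the next linear form in one extra node. From the last layer to layer $0$, use the final linear forms multiplied by $\Omega$. Order the last layer so that its copy of $D$ is node $n$. Only the weight that produces $\theta D$ depends on $\theta$. By homogeneity, firing a layer with gain $c$ multiplies all later values by $c$. This proves (i). \qed

\begin{thebibliography}{99}

\bibitem{AGC} J.R. Artalejo and A. G\'omez-Corral. {\em Retrial Queueing Systems: A Computational Approach}. Springer, 2008.

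\bibitem{AMN} K. Avrachenkov, E. Morozov, and R. Nekrasova. Stability analysis of two-class retrial systems with constant retrial rates and general service times. arXiv:2110.09840, 2021.

\bibitem{AMNS} K. Avrachenkov, E. Morozov, R. Nekrasova, and B. Steyaert. Stability analysis and simulation of $N$-class retrial system with constant retrial rates and Poisson inputs. {\em Asia-Pacific Journal of Operational Research}, 31(2):1440002, 2014.

\bibitem{AMS} K. Avrachenkov, E. Morozov, and B. Steyaert. Sufficient stability conditions for multi-class constant retrial rate systems. {\em Queueing Systems}, 82:149--171, 2016.

\bibitem{ANY} K. Avrachenkov, P. Nain, and U. Yechiali. A retrial system with two input streams and two orbit queues. {\em Queueing Systems}, 77:1--31, 2014.

\bibitem{BK} B. Baeumer and C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.

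\bibitem{BBKT} V.D. Blondel, O. Bournez, P. Koiran, and J.N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. {\em Journal of Computer and System Sciences}, 62:442--462, 2001.

\bibitem{FMM} G. Fayolle, V.A. Malyshev, and M.V. Menshikov. {\em Topics in the Constructive Theory of Countable Markov Chains}. Cambridge University Press, 1995.

\bibitem{Gam} D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. {\em Mathematics of Operations Research}, 27:272--293, 2002.

\bibitem{GK} D. Gamarnik and D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. {\em Annals of Applied Probability}, 19:2008--2037, 2009.

\bibitem{GKsk} D. Gamarnik and D. Katz. Stability of Skorokhod problem is undecidable. arXiv:1007.1694, 2010.

\bibitem{Hajek} B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. {\em Advances in Applied Probability}, 14:502--525, 1982.

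\bibitem{HLZ} Q.-M. He, H. Li, and Y.Q. Zhao. Ergodicity of the $BMAP/PH/s/s+K$ retrial queue with PH-retrial times. {\em Queueing Systems}, 35:323--347, 2000.

\bibitem{Hooper} P.K. Hooper. The undecidability of the Turing machine immortality problem. {\em Journal of Symbolic Logic}, 31:219--234, 1966.

\bibitem{MT} S.P. Meyn and R.L. Tweedie. {\em Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem{Minsky} M.L. Minsky. {\em Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Neuts} M.F. Neuts. {\em Matrix-Geometric Solutions in Stochastic Models}. Johns Hopkins University Press, 1981.

\bibitem{Ozawa} T. Ozawa. Stability condition of a two-dimensional QBD process and its application to estimation of efficiency for two-queue models. arXiv:1808.06319, 2018.

\bibitem{Robert} Ph. Robert. {\em Stochastic Networks and Queues}. Springer, 2003.

\bibitem{SS} H.T. Siegelmann and E.D. Sontag. On the computational power of neural nets. {\em Journal of Computer and System Sciences}, 50:132--150, 1995.

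\bibitem{Wilkie} A.J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. {\em Journal of the American Mathematical Society}, 9:1051--1094, 1996.

\end{thebibliography}
\end{document}
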